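# Mean-Square Stabilization of Switched Stochastic Systems Using Arbitrarily Rare Mode Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-square stabilization of a noisy discrete-time Markov jump linear system is studied under a budget on mode observations. The state is always measured. The mode is available at random instants, and the controller decides at which of them to query it. We assume that past modes can be distinguished from state transitions, which holds if the input matrices are distinct. We first show that if a finite quadratic cost is possible at all, as decided by linear matrix inequalities, then it is possible at every positive average query rate $R$. We then determine the price of a small rate. Outside a marginal case, the optimal cost is $R^{1-2/\alpha+o(1)}$ as $R\to0$, where $\alpha\in(0,2]$ is the critical order of moment stabilizability without queries. In contrast, if the second moment must grow exponentially without queries, then every prescheduled sampling rule, periodic or random, has a cost at least exponential in $1/R$. Finally, for budgets that must hold on every sample path, we obtain an exact formula for the critical rate, which can be positive. Examples with closed-form solutions illustrate the results.

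## 1 Introduction

Markov jump linear systems describe plants whose dynamics change abruptly at random, as when an actuator fails or a link drops a packet. Their stabilization is well understood when the controller reads the active mode at every step (Costa, Fragoso and Marques, 2005). Reading the mode, however, often takes a dedicated action, such as running a diagnostic or probing a channel. It is natural to ask how often this must be done.

Cetinkaya and Hayakawa (2015) considered a mode observed at renewal instants. They gave sufficient conditions for almost sure stabilization by a gain that is held between observations. Ogura and Preciado (2016) and Ogura, Cetinkaya, Hayakawa and Preciado (2018) obtained mean-square stability tests and sufficient design conditions for related observation processes. In these works the observation instants do not react to the state, although Cetinkaya and Hayakawa point out that they might be chosen on purpose.

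At the other extreme, Xue and Guo (2001) characterized stabilizability when the mode is never observed but is identified from the state one step late. Their criterion can fail for plants that are stabilizable with an observed mode. This gap disappears in continuous time under a distinguishability condition (Guo, 2026). To our knowledge, it has remained open how much observation a discrete-time plant in the gap needs, and what it costs to use less.

In this paper we answer these questions over the class of all causal controllers. We assume that the mode is available at the visits of a finite Markov chain to a given state, and that the modes are distinguishable (Assumption 1).

1. *There is no positive minimum average rate.* If a finite cost is possible using all available observations, it is possible using an arbitrarily small fraction of them (Theorem 1).
2. *The price is a power law.* Outside a marginal case, the optimal cost at average rate $R$ is $R^{1-2/\alpha+o(1)}$. The exponent does not depend on the law of the available instants (Theorem 2).
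3. *Prescheduled sampling is exponentially worse.* If the best second-moment growth factor without queries is $\lambda>1$, prescheduled sampling costs at least a constant times $R\lambda^{1/R}$ (Theorem 3).
4. *Pathwise budgets have a sharp threshold,* given by a duality formula (Theorem 4).

The mechanism behind the upper bounds is that a moment of low order can be stabilized without queries. Queries are then needed only during rare large excursions. The lower bounds come from coupling two runs of an arbitrary controller.

Several ingredients have precedents. Identification of modes by small input perturbations follows Xue and Guo (2001). Riccati tests with delayed mode information appear there and in Zacchia Lun and D'Innocenzo (2019). Moment growth rates for scalar systems with random actuation, including the benefit of guessing the actuation gain, were studied by Ranade and Sahai (2019). The link between a critical moment and power tails goes back to Kesten (1973). Reachability along a single switching path is classical (Stanford and Conner, 1980). Threshold sampling of the *state* was analyzed by Åström and Bernhardsson (2002), and normal and emergency regimes are used in quantized control by Kostina, Peres, Ranade and Sellke (2022). The proof of Theorem 4 uses a multiplicative version of the virtual queue method (Neely, 2010).

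The rest of the paper proceeds as follows. Section 2 fixes notation and defines the budgets. Section 3 describes the control problem and develops three lemmas. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes.

## 2 Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $|x|_X^2=x^{\mathrm T}Xx$, and $G^+$ for the pseudoinverse of $G$. The letter $C$ denotes positive constants that may change from line to line. They do not depend on the time, the initial condition, the average budget $R$, or the threshold $L$ introduced below. We use the inequality $(s+t)^p\le2(s^p+t^p)$ for $s,t\ge0$ and $0<p\le2$.

### 2.1 Availability of the Mode

Let $\{a(k)\}$ be an irreducible Markov chain on a finite set $\mathcal A\ni0$, with transition probabilities $Q_{a,a'}$. The mode is *available* at time $k$ if $a(k)=0$. The available instants form a renewal process.

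Taking $a(k)$ to be the suitably truncated time since the last available instant gives every interval distribution with finite support or a geometric tail. This includes the periodic, uniform and geometric cases of Cetinkaya and Hayakawa (2015). Constant availability corresponds to $\mathcal A=\{0\}$.

### 2.2 Cost and Query Budgets

Let $x(k)$ and $u(k)$ be the state and the input, and let $q(k)\in\{0,1\}$ indicate a query at time $k$. The *cost* and the *average query rate* are

$$
J=\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\big[\|x(k)\|^2+\|u(k)\|^2\big],\qquad
\bar q=\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E[q(k)].
$$

A controller is *stabilizing* if there is $\gamma\in(0,1)$ such that, for all initial conditions and all $k$,

$$
\mathbb E\|x(k)\|^2\le C\big(\gamma^k\|x(0)\|^2+1\big).\tag{1}
$$

It obeys the *pathwise budget* $R$ if there is a constant $b$ such that, on every sample path,

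$$
\sum_{k=s}^{t-1}q(k)\le R(t-s)+b,\qquad 0\le s<t.\tag{2}
$$

## 3 Stabilizing Switched Stochastic Systems with Queried Mode Information

Consider

$$
x(k+1)=A_{r(k)}x(k)+B_{r(k)}u(k)+w(k),\tag{3}
$$

with $x(k)\in\mathbb R^n$ and $u(k)\in\mathbb R^m$. The mode $\{r(k)\}$ is an irreducible aperiodic Markov chain on $\{1,\dots,M\}$ with transition matrix $P=(P_{i,j})$. The noise is i.i.d. with zero mean and finite covariance $\Sigma\succ0$. The processes $r$, $a$ and $w$ are independent, and their parameters and the system matrices are known. The initial values $x(0),r(0),a(0)$ are deterministic.

**Assumption 1.** For all $i\ne j$, either $B_i\neq B_j$ or $A_i-A_j$ is nonsingular.

This is implied by the identifiability condition of Xue and Guo (2001), and it holds in both examples of Cetinkaya and Hayakawa (2015). It allows a controller to recover $r(k)$ from $x(k+1)$ when the state is large. What a query buys is knowledge of $r(k)$ *before* $u(k)$ is applied.

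### 3.1 Feedback Control Under Queried Mode Information

At time $k$ the controller sees $x(k)$ and $a(k)$. If $a(k)=0$, it may set $q(k)=1$ and learn $r(k)$. It then chooses $u(k)$. Both decisions are arbitrary Borel functions of everything seen so far and of an independent random seed.

The queries are *prescheduled* if they depend only on the seed and the process $a$. Periodic sampling and renewal sampling are prescheduled. For $R\in(0,1]$, define

$$
J^*(R)=\inf\{J:\ \bar q\le R\}.
$$

Our bounds on $J^*$ hold for every initial condition.

For a family $X=(X_{i,a})$ of positive semidefinite matrices, define the family $\mathcal R(X)$ by

$$
\begin{aligned}
|x|^2_{\mathcal R_{i,a}(X)}={}&Q_{a,0}\sum_jP_{i,j}\min_v|A_jx+B_jv|^2_{X_{j,0}}\\
&+\sum_{a'\ne0}Q_{a,a'}\min_v\sum_jP_{i,j}|A_jx+B_jv|^2_{X_{j,a'}} .
\end{aligned}
$$

Each minimum is attained by a linear function of $x$. The map $\mathcal R$ is monotone and positively homogeneous. The relevant condition will be

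$$
\text{there exist }X_{i,a}\succ0\text{ with }\mathcal R_{i,a}(X)\prec X_{i,a}\text{ for all }i,a.\tag{4}
$$

With $S_{i,a}=X_{i,a}^{-1}$, condition (4) is equivalent to the existence of $S_{i,a}\succ0$ and $Y_{i,a}^{j,a'}$ such that

$$
S_{i,a}\succ\sum_{j,a'}P_{i,j}Q_{a,a'}\big(A_jS_{i,a}+B_jY_{i,a}^{j,a'}\big)^{\mathrm T}S_{j,a'}^{-1}\big(A_jS_{i,a}+B_jY_{i,a}^{j,a'}\big),
$$

where $Y_{i,a}^{j,a'}$ does not depend on $j$ when $a'\ne0$. Schur complements turn these into linear matrix inequalities.

### 3.2 Moment Growth With and Without Queries

Consider the noise-free system

$$
z(s+1)=A_{r(s)}z(s)+B_{r(s)}v(s),\qquad z(0)=\xi,
$$

with the chains started from known values $r(-1)=i$ and $a(-1)=a$. A *plan* of length $T$ chooses $q(s)$ as a function of $r(0),\dots,r(s-1)$ and $a(0),\dots,a(s)$, with $q(s)=0$ unless $a(s)=0$. It chooses $v(s)$ as a function of the same data and, if $q(s)=1$, of $r(s)$. Let $N=\sum_{s<T}q(s)$. For $p\in(0,2]$ and $c\in[0,\infty]$, put

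$$
m_T(p,c)=\max_{i,a}\ \sup_{\|\xi\|=1}\ \inf_{\text{plans}}\ \mathbb E\big[e^{cN}\|z(T)\|^p\big].
$$

Here $c$ is a price per query. The value $c=\infty$ means that queries are forbidden and the factor $e^{cN}$ is omitted. Independent randomization does not lower the infimum, as one sees by conditioning on it.

Concatenating and rescaling plans gives $m_{T+T'}\le m_Tm_{T'}$. Hence

$$
\lambda(p,c)=\lim_{T\to\infty}m_T(p,c)^{1/T}=\inf_{T\ge1}m_T(p,c)^{1/T}
$$

exists. We abbreviate $m_T(p)=m_T(p,\infty)$ and $\lambda(p)=\lambda(p,\infty)$. Without queries the process $a$ is just independent randomization, so $\lambda(p)$ does not depend on $Q$.

By Jensen's inequality, $\lambda(p)^{1/p}$ is nondecreasing in $p$. The *critical order* is

$$
\alpha=\sup\{p\in(0,2]:\lambda(p)<1\},\qquad\sup\emptyset=0.
$$

We call the system *marginal* if $\lambda(p)=1$ for more than one $p\in(0,2]$. Otherwise $\lambda(p)<1$ for $p<\alpha$, and $\lambda(p)>1$ for $\alpha<p\le2$.

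Marginality is exceptional. Replacing every $A_i$ by $gA_i$, $g>0$, multiplies $\lambda(p)^{1/p}$ by $g$. A monotone function has at most countably many flat levels, so the scaled system is marginal for at most countably many $g$.

Our first lemma turns plans into controllers for (3). A *block* is a controller for $T$ steps that uses only data collected during those steps. We again write $N$ for its number of queries, and we put $W=\max_{s<T}\|w(s)\|$.

**Lemma 1.** *Let Assumption 1 hold. Let $p\in(0,2]$, $c\in[0,\infty]$, $\gamma>\lambda(p,c)$ and $\kappa>0$. For every sufficiently large $T$ there is a block of length $T$, with no queries if $c=\infty$, such that for all $x(0),r(0),a(0)$,*

$$
\max_{s\le T}\|x(s)\|+\max_{s<T}\|u(s)\|\le C\big(\|x(0)\|+W\big),\tag{5}
$$

$$
\mathbb E\big[e^{cN}\|x(T)\|^p\big]\le\kappa\gamma^T\|x(0)\|^p+C\,\mathbb E[W^p].\tag{6}
$$

**Proof.** We first show that a small input perturbation separates the modes. Choose a unit vector $f$ with $(B_i-B_j)f\ne0$ whenever $B_i\ne B_j$. For such a pair, and given $x$, $\bar u$ and $\delta>0$, at most one integer $l$ satisfies

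$$
\big\|(A_i-A_j)x+(B_i-B_j)(\bar u+l\delta f)\big\|<\tfrac12\delta\|(B_i-B_j)f\|.
$$

For the remaining pairs, $A_i-A_j$ is nonsingular. Hence there is $d\in(0,1]$, depending only on the system matrices, with the following property. If $\|x\|\ge\delta$, then some $l\in\{0,\dots,M^2\}$ makes the $M$ vectors $A_jx+B_j(\bar u+l\delta f)$ pairwise at least $3d\delta$ apart.

For a unit vector $\xi$, consider a plan that idles for one step and then follows a nearly optimal plan of length $T-1$. It does not use $r(-1)$ or $a(-1)$. Since $m_{T-1}(p,c)/\gamma^T\to0$, for all large $T$ it can be chosen so that

$$
\mathbb E\big[e^{cN}\|z(T)\|^p\big]\le\kappa\gamma^T/4
$$

for every $r(0),a(0)$. Fix such a $T$. For $\varepsilon\in(0,1)$, fix such a plan for each point of a finite $\varepsilon$-net of the unit sphere. Extend the plans arbitrarily to mode sequences of probability zero.

The block idles if $x(0)=0$. Otherwise it selects a net point nearest to $x(0)/\|x(0)\|$ and sets $\delta=\varepsilon\|x(0)\|$. It executes the corresponding plan with estimated past modes, applying

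$$
u(s)=\|x(0)\|v(s)+l(s)\delta f,
$$

where $l(s)$ is chosen as above. It estimates $r(s)$ by an index $j$ minimizing $\|x(s+1)-A_jx(s)-B_ju(s)\|$. As soon as $\|x(s)\|<\delta$, it stops querying and applies zero input for the rest of the block. The finitely many plans have bounded inputs, so (5) holds.

Suppose that $W\le d\delta$. By induction, all estimates made before stopping are correct. The block therefore makes at most as many queries as the plan does along the true modes. Until stopping, the error $e(s)=x(s)-\|x(0)\|z(s)$ satisfies

$$
\|e(0)\|\le\delta,\qquad e(s+1)=A_{r(s)}e(s)+B_{r(s)}l(s)\delta f+w(s).
$$

Whether or not the block stops, it follows that

$$
\|x(T)\|\le\|x(0)\|\big(\|z(T)\|+C_T\varepsilon\big),
$$

where $C_T$ depends only on $T$ and the system matrices. For small $\varepsilon$, this event contributes at most $\kappa\gamma^T\|x(0)\|^p$ to the left side of (6).

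If instead $W>d\delta$, then $\|x(0)\|<W/(d\varepsilon)$, and (5) gives $\|x(T)\|\le CW$. This proves (6). ∎

The next lemma shows that some moment can be stabilized without queries as soon as the second moment can be stabilized with them. It does not need Assumption 1.

**Lemma 2.** *If $\lambda(2,0)<1$, then $\lambda(p)<1$ for some $p\in(0,2)$. For this $p$ and any $\kappa>0$, there are arbitrarily long linear blocks that use no mode information and satisfy (5) and (6) with $c=\infty$, $\gamma=1$.*

**Proof.** Along a mode word $\omega$, the final noise-free state is $A_\omega z(0)+G_\omega\mathbf v$, where $\mathbf v$ stacks the inputs. Put $D_\omega=(I-G_\omega G_\omega^+)A_\omega$. Then $\|D_\omega\xi\|$ is the smallest final norm reachable from $\xi$ along $\omega$.

Let $D_k$ be this matrix for the word $(r(0),\dots,r(k-1))$, with $D_0=I$. Comparing with plans started at the coordinate vectors gives $\mathbb E[\|D_k\|^2\mid r(-1)=i]\le n\,m_k(2,0)$. Every mode has a predecessor, so there is $\gamma_0\in(0,1)$ such that

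$$
\mathbb E\|D_k\|^2\le C\gamma_0^k\quad\text{for every }r(0).\tag{7}
$$

Call a word admissible if all its transitions have positive probability. Choose an admissible word $\omega_*$ for which $G_{\omega_*}$ has maximal rank. For a concatenation, $G_{\omega\omega_*}=[A_{\omega_*}G_\omega\ \ G_{\omega_*}]$. Maximality therefore gives

$$
\operatorname{range}G_{\omega\omega_*}=\operatorname{range}G_{\omega_*}\quad\text{whenever }\omega\omega_*\text{ is admissible}.\tag{8}
$$

Choose $h$ such that $P^h$ has positive entries. An *attempt* lasts $\ell=h+|\omega_*|$ steps. It applies zero input for $h$ steps. It then applies the input sequence $-G_{\omega_*}^+A_{\omega_*}z$, where $z$ is the state at that moment. It *succeeds* if the modes during these last $|\omega_*|$ steps spell $\omega_*$. Given the past, success has probability at least some $\beta\in(0,1)$. The transition matrix of any attempt has norm at most some $\Lambda\ge1$.

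Make $K$ consecutive attempts, and let $\Phi$ be the resulting transition matrix. If attempt $j$ succeeds, its final state is the projection of $A_{\omega_*}z$ onto the orthogonal complement of $\operatorname{range}G_{\omega_*}$. By (8), this projection removes the effect of all earlier inputs. Thus $z(j\ell)=D_{j\ell}z(0)$.

The probability that the last success is attempt $j$, with $j=0$ if there is none, is at most $(1-\beta)^{K-j}$. Hölder's inequality and (7) give, for $p\in(0,2)$,

$$
\mathbb E\|\Phi\|^p\le C\sum_{j=0}^K\gamma_0^{j\ell p/2}\big[\Lambda^p(1-\beta)^{1-p/2}\big]^{K-j}.
$$

For small $p$ the bracket is less than one, so the sum tends to zero as $K\to\infty$. Hence $\lambda(p)<1$. Applied to (3), the same linear rule satisfies (5) and $\|x(K\ell)\|\le\|\Phi\|\|x(0)\|+CW$, which gives (6). ∎

The last lemma applies to every controller and yields the lower bounds on the cost. It does not need Assumption 1 either.

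**Lemma 3.** *For $p\in(0,2]$ there are $\delta_0>0$ and $k_0$ with the following property. Take any controller with $J<\infty$, and put $y(t)=\mathbb E\|x(t)\|^2$ and $\rho(t)=\mathbb E[q(t)]$. Let $k\ge k_0$ and $T\ge0$. If $p<2$, then*

$$
\delta_0m_T(p)\le y(k+1+T)^{p/2}+\sum_{s=0}^{T-1}m_{T-s}(p)\,y(k+1+s)^{p/2}\rho(k+1+s)^{1-p/2}.\tag{9}
$$

*If $p=2$ and the queries are prescheduled, then*

$$
\delta_0m_T(2)\,\mathbb P[q(k+1)=\dots=q(k+T)=0]\le y(k+1+T).\tag{10}
$$

**Proof.** Let $V_T(\xi,i)$ be the infimum of $\mathbb E\|z(T)\|^p$ over plans without queries, given $z(0)=\xi$ and $r(-1)=i$. This function is upper semicontinuous in $\xi$, hence measurable. Let $w'$ be an independent copy of $w(k)$.

Since $\Sigma\succ0$, the support of $w(k)-w'$ spans $\mathbb R^n$. Take independent copies $\xi_1,\dots,\xi_n$ of this difference. With positive probability, every unit vector is a linear combination of them with coefficients bounded by a fixed $C$. Plans without queries can be combined linearly. On this event, therefore,

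$$
\sup_{\|\xi\|=1}V_T(\xi,i)\le C\sum_lV_T(\xi_l,i),
$$

with $C$ independent of $T$. Also, $\mathbb P[r(k)=i]$ is bounded away from zero for all $i$ and all $k\ge k_0$, for a suitable $k_0$. Taking expectations gives

$$
\mathbb E\,V_T\big(w(k)-w',r(k)\big)\ge m_T(p)/C.\tag{11}
$$

Now run the controller twice with the same seed, modes, availability and noise, except that the second run uses $w'$ in place of $w(k)$. Mark the second run with primes. The two runs have the same law. Their difference

$$
z(s)=x(k+1+s)-x'(k+1+s)
$$

is a noise-free trajectory with $z(0)=w(k)-w'$ and input $u-u'$. Let $\sigma$ be the first $s\ge0$ for which either run queries at time $k+1+s$.

Let $\mathcal G$ be generated by the seed, the whole processes $a$ and $w$, the variable $w'$, and $r(0),\dots,r(k)$. Given $\mathcal G$, the later modes form a Markov chain started from $r(k)$. The event $\{\sigma=s\}$ is then determined by $r(k+1),\dots,r(k+s)$. On $\{\sigma>s\}$, so is the input $u-u'$ at time $k+1+s$.

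We may thus follow $u-u'$ before step $\sigma$, and a nearly optimal plan without queries from step $\sigma$ on. Given $\mathcal G$, the result is a plan without queries. Hence

$$
V_T(z(0),r(k))\le\mathbb E\Big[\|z(T)\|^p\mathbf 1_{[\sigma\ge T]}+\sum_{s<T}m_{T-s}(p)\|z(s)\|^p\mathbf 1_{[\sigma=s]}\ \Big|\ \mathcal G\Big].\tag{12}
$$

We have $\mathbb E\|z(s)\|^2\le4y(k+1+s)$ and $\mathbb P[\sigma=s]\le2\rho(k+1+s)$. Taking expectations in (12), and using Hölder's inequality and (11), proves (9).

For prescheduled queries, the event in (10) belongs to $\mathcal G$, is independent of $(z(0),r(k))$, and implies $\sigma\ge T$. Multiplying (12) by its indicator and taking expectations proves (10). ∎

## 4 Conditions for Stabilization Under a Query Budget

We begin by showing that feasibility does not depend on the average budget.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

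*(i) Some controller has $J<\infty$.*

*(ii) Condition (4) holds.*

*(iii) $J^*(R)<\infty$ for every $R\in(0,1]$.*

*If they hold, then $\alpha>0$, and for every $p\in(0,2)$ with $\lambda(p)<1$,*

$$
J^*(R)\le C\,R^{1-2/p},\qquad R\in(0,1].\tag{13}
$$

**Proof.** Clearly (iii) implies (i).

Assume (i). Put $X^0=0$ and $X^{T+1}=I+\mathcal R(X^T)$. This sequence is nondecreasing. Condition on the seed and on the modes, availability states and noises before time $k\ge1$. The definition of $\mathcal R$ gives, for every positive semidefinite family $X$,

$$
\mathbb E|x(k+1)|^2_{X_{r(k),a(k)}}\ge\mathbb E|x(k)|^2_{\mathcal R_{r(k-1),a(k-1)}(X)}+\mathbb E\operatorname{tr}\big(\Sigma X_{r(k),a(k)}\big).
$$

Apply this with $X=X^{K-k}$ and sum over $k$ to obtain

$$
\sum_{k=1}^K\mathbb E\|x(k)\|^2\ge\sum_{k=1}^{K-1}\mathbb E\operatorname{tr}\big(\Sigma X^{K-k}_{r(k),a(k)}\big).
$$

The chain $(r,a)$ is irreducible because $r$ is aperiodic. Let $\phi$ be its invariant distribution, which is positive. Dividing by $K$ and letting $K\to\infty$ gives

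$$
J\ge\sum_{i,a}\phi_{i,a}\operatorname{tr}(\Sigma X^T_{i,a})\quad\text{for every }T.
$$

Thus $X^T$ increases to a finite limit $X\succeq I$. For any $\varepsilon\in(0,1)$ and large $T$ we have $X^T\succeq(1-\varepsilon)X$. Hence $X\succeq I+(1-\varepsilon)\mathcal R(X)$, and letting $\varepsilon\to0$ proves (ii).

Assume (ii). Consider the plan that queries at every available instant and applies the minimizers in $\mathcal R(X)$. It contracts $\mathbb E|z(s)|^2_{X_{r(s-1),a(s-1)}}$ by a fixed factor at each step. So $\lambda(2,0)<1$, and Lemma 2 gives $\alpha>0$.

Fix $p\in(0,2)$ with $\lambda(p)<1$. Lemma 1 provides two blocks of a common length $T$, both satisfying (5). The *silent* block makes no queries and satisfies

$$
\mathbb E\|x(T)\|^p\le\tfrac12\|x(0)\|^p+C.\tag{14}
$$

The *active* block may query and satisfies

$$
\mathbb E\|x(T)\|^2\le2^{-2/p}\|x(0)\|^2+C.\tag{15}
$$

By Jensen's inequality, the active block also satisfies (14).

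Fix $L\ge1$ and write $\chi_j=\|x(jT)\|$. At time $jT$, run the active block if $\chi_j>L$, and the silent block otherwise. By the Markov property and (14),

$$
\mathbb E\chi_{j+1}^p\le\tfrac12\mathbb E\chi_j^p+C.
$$

Hence $\limsup_j\mathbb E\chi_j^p\le C_1$ for a constant $C_1\ge1$ independent of $L$. It follows that

$$
\bar q\le\limsup_j\mathbb P[\chi_j>L]\le C_1L^{-p}.
$$

On $\{\chi_j>L\}$ use (15). On $\{\chi_j\le L\}$ use (5) and $\chi_j^2\le L^{2-p}\chi_j^p$. This gives

$$
\mathbb E\chi_{j+1}^2\le\tfrac12\mathbb E\chi_j^2+CL^{2-p}\,\mathbb E\chi_j^p+C.\tag{16}
$$

Together with (5), this yields $J\le CL^{2-p}$. The choice $L=(C_1/R)^{1/p}$ proves (13), and hence (iii). ∎

**Remark 1.** Existing designs can be thinned in this way without Assumption 1. Suppose that gains depending on $a(k)$ and on the last sampled mode make the noise-free loop exponentially mean-square stable for all initial conditions, including an arbitrary initial stored mode. Then $\lambda(2,0)<1$, and running this linear controller long enough gives an active block. Lemma 2 supplies a silent block. Therefore (13) holds for some $p>0$.

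**Remark 2.** In the noise-free setting of Cetinkaya and Hayakawa (2015), the additive constants in (14)–(16) vanish. The same controller then gives $\mathbb E\chi_j^p\le2^{-j}\|x(0)\|^p$, and the state tends to zero exponentially in mean square. The expected number of queries over the *entire* time axis is at most $2T(\|x(0)\|/L)^p$. Thus only finitely many queries occur almost surely, and for large $L$ there are none with probability close to one.

We next show that, outside the marginal case, no controller improves on the exponent of this threshold rule.

**Theorem 2.** *Let $p\in(0,2)$ and $\lambda(p)>1$. With or without Assumption 1, there is $\delta_p>0$ such that every controller with $J<\infty$ satisfies*

$$
J^{\,p/2}\;\bar q^{\,1-p/2}\ge\delta_p.\tag{17}
$$

*Consequently, if Assumption 1 and (4) hold and the system is not marginal, then*

$$
\lim_{R\to0}\frac{\ln J^*(R)}{\ln(1/R)}=\frac2\alpha-1.\tag{18}
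$$

**Proof.** Fix $T$, average (9) over $k$, and apply Hölder's inequality to the averages. In the limit,

$$
\delta_0m_T(p)\le J^{p/2}\Big(1+\bar q^{\,1-p/2}\sum_{s=1}^Tm_s(p)\Big).\tag{19}
$$

Choose $\gamma\in(1,\lambda(p))$. Since $m_T(p)/\gamma^T\to\infty$, there are infinitely many $T$ such that $m_s(p)/\gamma^s\le m_T(p)/\gamma^T$ for all $s\le T$. For these $T$,

$$
\sum_{s=1}^Tm_s(p)\le\frac{\gamma}{\gamma-1}\,m_T(p).
$$

Divide (19) by $m_T(p)$ and let $T\to\infty$ along this sequence. This proves (17) with $\delta_p=\delta_0(\gamma-1)/\gamma$.

In the nonmarginal case, (17) gives $J^*(R)\ge\delta_p^{2/p}R^{1-2/p}$ for every $p\in(\alpha,2)$, while (13) holds for every $p\in(0,\alpha)$. Letting $p\to\alpha$ proves (18). If $\alpha=2$, the lower bound follows instead from $J^*(R)\ge\operatorname{tr}\Sigma$. ∎

The law of the available instants thus affects feasibility through (4), but it does not affect the exponent in (18). For marginal systems, (13) and (17) remain valid but need not match (Example 2).

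The next result shows that the polynomial cost depends on letting the queries react to the plant. Its hypothesis holds for every nonmarginal system with $\alpha<2$.

**Theorem 3.** *Suppose that $\lambda(2)>1$. With or without Assumption 1, every controller with prescheduled queries and $\bar q\le R\in(0,1]$ satisfies*

$$
J\ge C^{-1}R\,\lambda(2)^{1/R}.
$$

**Proof.** We may assume $J<\infty$. The probability in (10) is at least $1-\sum_{s=1}^T\rho(k+s)$, and $m_T(2)\ge\lambda(2)^T$. Averaging (10) over $k$ gives

$$
J\ge\delta_0\lambda(2)^T(1-TR).
$$

Take $T=\lfloor1/R\rfloor-1$. Then $1-TR\ge R$ and $T\ge1/R-2$, which proves the claim. ∎

The threshold controller queries in bursts of unbounded length. If such bursts are forbidden by (2), a minimum rate may be needed. It is determined by the growth rates at finite prices.

**Theorem 4.** *Let Assumption 1 and (4) hold, and put*

$$
R_{\mathrm c}=\sup_{c>0}\frac{\ln\max\{1,\lambda(2,c)\}}{c}.\tag{20}
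$$

*A stabilizing controller that obeys the pathwise budget $R\ge0$ exists if $R>R_{\mathrm c}$, and does not exist if $R<R_{\mathrm c}$.*

**Proof.** Suppose that a controller satisfies (1) and (2). Start it at $x(0)=H\xi$, where $\|\xi\|=1$ and $H>0$. Let $\zeta$ be the response of (3) with zero input and zero initial state. Then $z=(x-\zeta)/H$ is the trajectory of a plan, randomized by the seed and the noise. This plan has $N\le RT+b$ and

$$
\mathbb E\|z(T)\|^2\le2C(\gamma^T+H^{-2})+2H^{-2}\,\mathbb E\|\zeta(T)\|^2.
$$

Letting $H\to\infty$ gives $m_T(2,c)\le2Ce^{c(RT+b)}\gamma^T$. Hence $\lambda(2,c)\le e^{cR}$ for all $c>0$, so $R\ge R_{\mathrm c}$.

Conversely, let $R>R_{\mathrm c}$. Choose $\bar c>0$ with $\lambda(2)<e^{\bar cR-1}$. There is $\varepsilon\in(0,1)$ such that

$$
\lambda(2,c)<e^{cR-\varepsilon},\qquad0\le c\le\bar c.
$$

Near $c=0$ this follows from $\lambda(2,c)\le e^c\lambda(2,0)$ and $\lambda(2,0)<1$. Away from zero it follows from $\lambda(2,c)\le e^{cR_{\mathrm c}}$.

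Take a finite grid in $[0,\bar c]$ that comes within $\varepsilon/(1+R)$ of every point of this interval. Apply Lemma 1 with $p=2$ and $\kappa=1/4$ at each grid point $c'$, using $\gamma=e^{c'R-\varepsilon}$. Apply it also at $c=\infty$, using $\gamma=e^{\bar cR}$. Use one large $T$ for all these blocks.

Assign to each price $c\le\bar c$ the block of the nearest grid point, and to each $c>\bar c$ the block without queries. Put $\Delta=N-RT$, so that $|\Delta|\le(1+R)T$. For every $c\ge0$, the assigned block satisfies

$$
\mathbb E\big[e^{c\Delta}\|x(T)\|^2\big]\le\tfrac14\|x(0)\|^2+C.\tag{21}
$$

Indeed, for $c\le\bar c$, replacing $c'$ by $c$ costs a factor of at most $e^{\varepsilon T}$. For $c>\bar c$, we have $\Delta=-RT$.

Choose $\eta>0$ with $e^{\eta(1+R)^2T^2/2}\le2$. Let $\Delta_j$ be the value of $\Delta$ in block $j$, and define a backlog by

$$
b_0=0,\qquad b_{j+1}=\max\{0,b_j+\Delta_j\}.
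$$

At time $jT$, run the block assigned to the price $c_j=\eta b_j$.

No query is made when $b_j>\bar c/\eta$, so $b_j\le\bar c/\eta+T$ for all $j$. Since $\Delta_j\le b_{j+1}-b_j$, sums of consecutive $\Delta_j$ are bounded above by the same constant. This proves (2), because incomplete blocks add at most $2T$ queries.

Finally, $b_{j+1}^2\le(b_j+\Delta_j)^2$ gives

$$
e^{\eta b_{j+1}^2/2}\le2\,e^{\eta b_j^2/2}\,e^{c_j\Delta_j}.
$$

Put $U_j=e^{\eta b_j^2/2}\|x(jT)\|^2$. By (21) and the boundedness of $b_j$, we have $\mathbb EU_{j+1}\le\frac12\mathbb EU_j+C$. Together with (5), this proves (1). ∎

## 5 Illustrative Examples

**Example 1.** Consider the scalar system

$$
x(k+1)=g\,x(k)+B_{r(k)}u(k)+w(k),\qquad g>1.
$$

The input gain is i.i.d. It equals $0$ with probability $\vartheta\in(0,1)$, and each of $\pm1$ with probability $(1-\vartheta)/2$. The mode is available independently at each step with probability $\theta$. Assumption 1 holds, and the growth rates equal their one-step values.

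For $p\le1$, the best input without a query guesses the sign of the gain and cancels the state. For $p\ge1$, it is zero. A query allows the state to be cancelled unless the gain is zero. Thus

$$
\lambda(p)=g^p\min\{1,\ \vartheta+(1-\vartheta)2^{p-1}\},\qquad
\lambda(2,c)=g^2\big(1-\theta+\theta\min\{1,\vartheta e^c\}\big).
$$

Condition (4) reads $g^2(1-\theta+\theta\vartheta)<1$, which we assume. The function $\lambda(p)$ is strictly increasing, so the system is not marginal, and $\alpha\in(0,1)$.

On $[0,\ln(1/\vartheta)]$, the function $\ln\lambda(2,c)$ is convex and starts from a negative value. Its ratio to $c$ is therefore increasing there. Beyond this interval it is constant. Hence

$$
R_{\mathrm c}=\frac{2\ln g}{\ln(1/\vartheta)}.
$$

For $g=2$ and $\vartheta=1/16$, condition (4) is $\theta>4/5$, and $2^\alpha=(\sqrt{481}-1)/15$. Every pathwise budget below $1/2$ makes stabilization impossible. Every positive average budget suffices for a finite cost, and $J^*(R)=R^{1-2/\alpha+o(1)}$ with $2/\alpha-1\approx3.16$.

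If the zero gain is removed and $\theta=1$, then $\alpha=\ln2/\ln(2g)$. For $g=2$ this gives

$$
J^*(R)=R^{-3+o(1)},
$$

whereas prescheduled sampling costs at least $C^{-1}R\,4^{1/R}$. Querying every $T$ steps and cancelling the state costs at most $C4^T$. So the exponential rate in Theorem 3 is attained.

**Example 2.** The marginal case cannot be included in (18). Identify $\mathbb R^2$ with $\mathbb C$, let $\mathrm i$ be the imaginary unit, and consider

$$
x(k+1)=x(k)+\mathrm i^{\,r(k)}u(k)+w(k),
$$

where $r(k)$ is i.i.d. uniform on $\{1,2,3,4\}$ and always available. Assumption 1 and (4) hold. By rotational symmetry,

$$
\lambda(p)=\inf_{v\in\mathbb C}F_p(v),\qquad F_p(v)=\tfrac14\sum_{j=1}^4|1+\mathrm i^jv|^p.
$$

The triangle inequality gives $F_1(v)>1$ for $v\ne0$. Uniformly in $p\in[1/2,1]$, we have $F_p(v)=1+p^2|v|^2/4+O(|v|^3)$ near zero, and $F_p(v)\to\infty$ as $|v|\to\infty$. By compactness, $\lambda(p)=1$ for all $p$ slightly below $1$.

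Thus the system is marginal, with $0<\alpha<1$ and $2/\alpha-1>1$. However, querying every $\lceil1/R\rceil$ steps and cancelling the state gives $J^*(R)\le C/R$.

## 6 Conclusion

We studied how often the mode of a Markov jump linear system must be observed for mean-square stabilization. For distinguishable modes, every positive average rate suffices whenever using all available observations does. Outside the marginal case, the cost of a small rate follows a power law set by the critical moment order, and a threshold rule approaches the optimal exponent. When the second moment must grow exponentially without queries, prescheduled sampling is exponentially more expensive. For pathwise budgets we found the exact critical rate.

Three questions remain. We have not determined the lower-order factors in (18) or the exponent for marginal systems. Without Assumption 1, our upper and lower bounds need not match. Finally, $\alpha$ and $R_{\mathrm c}$ are given in general by limits of finite-horizon problems, and their efficient computation is open.
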